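# On the optimal linear rate of the general first order primal-dual algorithm under one-sided strong convexity and dual quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first order primal-dual algorithm with extrapolation parameter $\tau$ for convex-concave saddle point problems with coupling matrix $A$. We assume that the primal function is $\mu$-strongly convex and that the dual objective grows quadratically, with constant $c$, away from its minimizers. No smoothness, rank condition or uniqueness of the dual solution is required. Let $\kappa=\|A\|^2/(\mu c)$. For every fixed $\tau\ge0$ we give constant proximal parameters, depending on $\tau,\|A\|,\mu,c$, for which the last iterate reaches relative accuracy $\varepsilon$ in $O\big((1+\sqrt\kappa)\log((2+\kappa)/\varepsilon)\big)$ iterations, without averaging or restarts. If the growth is only local, the same linear rate holds eventually. The order $\sqrt\kappa$ cannot be improved, and for fixed $\tau<0$ the best order is $\kappa$. Under an error bound with constant $\eta$, this reduces the order $\eta^2$ in the estimate of Wang and Han to $\sqrt\eta$. Under the same hypotheses, the order $\sqrt\kappa$ also holds for ADMM and Douglas–Rachford splitting with a suitable fixed parameter.

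## 1. Introduction

This paper is concerned with the saddle point problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Phi(x,y):=\theta_1(x)-\langle y,Ax\rangle-\theta_2(y).\tag{1}$$
Here $A\in\mathbb R^{m\times n}$ is nonzero, $\mathcal X,\mathcal Y$ are closed convex sets, and $\theta_1,\theta_2$ are proper lower semicontinuous convex functions. Throughout, (1) has a solution and $\theta_1$ is strongly convex with modulus $\mu>0$. Total variation denoising and the nearest correlation matrix problem are of this type.

The general first order primal-dual algorithm, with parameters $r,s>0$ and $\tau\in\mathbb R$, reads
$$\begin{cases}x^{k+1}=\arg\min_{x\in\mathcal X}\{\Phi(x,y^k)+\frac r2\|x-x^k\|^2\},\\ \bar x^k=x^{k+1}+\tau(x^{k+1}-x^k),\\ y^{k+1}=\arg\min_{y\in\mathcal Y}\{\theta_2(y)+\langle y,A\bar x^k\rangle+\frac s2\|y-y^k\|^2\}.\end{cases}\tag{2}$$
The case $\tau=1$ is the method of Chambolle and Pock [5], and $\tau=0$ is that of Zhu and Chan [24]. We say that a method has *time constant* $\Lambda$ if its squared error is $O((1-1/\Lambda)^k)$. The related work falls into three groups.

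1. *Convergence.* For $\tau=1$, the condition $rs>\|A\|^2$ suffices [5, 11]. Lower bounds on $rs/\|A\|^2$ also suffice for $\tau>1/2$ [3] and for $0<\tau\le1/2$ [20]. Using strong convexity, [10] treats $\tau=0$, and Wang and Han [21] treat every real $\tau$ under the condition
$$r\big(s-2\mu^{-1}(1-\tau)^2\|A\|^2\big)>\tau^2\|A\|^2.\tag{3}$$

2. *Linear rates of the unmodified iteration.* If $\theta_2$ is also strongly convex, with modulus $c$, then [5] gives a time constant of order $1+\|A\|/\sqrt{\mu c}$. Wang and Han [21] removed this hypothesis in two scenarios. In the first, $\mathcal X=\mathbb R^n$, $\theta_1$ has a Lipschitz gradient and $A$ has full row rank. In the second, an error bound holds with a constant $\eta$. For every choice of parameters, their time constants are at least of order $\|A\|^2/\lambda_{\min}(AA^\top)$ and $\|A\|^2\eta^2$, respectively. Other error bound analyses are in [7, 13, 16], and [16] shows that the order $\eta^2$ is exact when strong convexity is absent. For ADMM, a square root of the condition number is known in the first scenario [8], while the error bound estimate of [9] is again quadratic in $\eta$.

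3. *Optimal rates of other algorithms.* Faster rates have been obtained by changing the method. Examples are averaging with restarts [1, 7], Chebyshev inner loops [19], and specially designed accelerated schemes [15]. Under quadratic growth, one can also apply restarted [17] or constant momentum [2] gradient methods to the dual problem.

We show that no change of method is needed: the rate of [5] survives, in order of magnitude, under the weaker hypotheses of [21]. Let $D(y)=-\min_{x\in\mathcal X}\Phi(x,y)$ for $y\in\mathcal Y$, and $D=+\infty$ elsewhere. Let $D^*$ be its minimum and $\mathcal Y^*$ its set of minimizers. Both scenarios imply, globally or on bounded sets, the growth condition
$$D(y)-D^*\ge\frac c2\operatorname{dist}^2(y,\mathcal Y^*).\tag{4}$$

Our main result is Theorem 5.1. Suppose that (4) holds along the iterates. Suppose also that either (3) holds, or $\tau\ge0$ and $rs/\|A\|^2$ exceeds a constant depending only on $\tau$. Then (2) has a time constant of order
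$$1+\frac r\mu+\frac sc ,$$
with an implied constant depending only on $\tau$. Balancing the last two terms gives the order $1+\sqrt\kappa$ for every $\tau\ge0$, where
$$\kappa:=\|A\|^2/(\mu c).$$
For $\tau=1$ the time constant is $17+8\sqrt\kappa$. To our knowledge, this order was not known under (4) for the unmodified algorithm, nor for ADMM. Arguments based only on monotonicity cannot give it (Remark 3).

The idea is easiest to see for the flow $r\dot x=-\nabla_x\Phi$, $s\dot y=\nabla_y\Phi$, along which $\dot\Phi=s\|\dot y\|^2-r\|\dot x\|^2$. Strong convexity damps the primal velocity, and this identity passes the damping on to the dual velocity. Combining the saddle function with squared velocities goes back to the mixed potential of Brayton and Moser [4]. For $\tau=1$, the monotonicity of the increments that we use is standard (see [12]). To reach every $\tau\ge0$, we construct multipliers of Zames–Falb type [22]. Such multipliers were brought into optimization in [14]; related numerical certificates for alternating descent-ascent, with two strongly convex functions, appear in [23].

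Section 2 relates (4) to the hypotheses of [21], and Section 3 states the algorithm. Section 4 proves the key inequality and global convergence. Section 5 gives the rates, including a rule for unknown $c$ when $\tau=1$. Section 6 treats the linearized algorithm and ADMM. Section 7 contains lower bounds, and Section 8 concludes.

## 2. Preliminaries

### 2.1. Notations and definitions

For $R\succeq0$ we write $\|x\|_R^2=\langle x,Rx\rangle$, and $t_+=\max\{t,0\}$. Let $f$ and $g$ be $\theta_1$ and $\theta_2$ plus the indicator functions of $\mathcal X$ and $\mathcal Y$. Define
$$x(y):=\arg\min_x\{f(x)-\langle y,Ax\rangle\}.$$
This map is $(\|A\|/\mu)$-Lipschitz, and
$$D(y)=f^*(A^\top y)+g(y),\qquad \partial D(y)=Ax(y)+\partial g(y).$$
The solution set of (1) is $\mathcal U^*=\{x^*\}\times\mathcal Y^*$, and the saddle value is $\Phi^*=-D^*$. Since $\Phi(x^*,y)\le\Phi^*$, strong convexity gives
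$$\frac\mu2\|x(y)-x^*\|^2\le D(y)-D^*.\tag{5}$$

For $u=(x,y)$ let $\mathcal T(u)=(\partial f(x)-A^\top y)\times(\partial g(y)+Ax)$. The error bound with constant $\eta$ holds at $u$ if
$$\operatorname{dist}(u,\mathcal U^*)\le\eta\operatorname{dist}(0,\mathcal T(u)).\tag{6}$$
In [21] the error bound is assumed on bounded sets and stated with a projection residual. Under the subdifferential sum rule used there, that residual is at most $\operatorname{dist}(0,\mathcal T(u))$, because projections are nonexpansive. So it implies (6) with the same $\eta$.

### 2.2. Quadratic growth and its properties

The link between error bounds and quadratic growth is well known [6]. We record the form that we need.

**Lemma 2.1.** *Suppose (4) fails at $\bar y$. Then there are $y$ and $v\in\partial D(y)$ such that $\|v\|<4c\operatorname{dist}(y,\mathcal Y^*)$ and $\|y-y^*\|\le\|\bar y-y^*\|$ for all $y^*\in\mathcal Y^*$.*

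*Proof.* Let $y$ minimize $D+2c\|\cdot-\bar y\|^2$, and let $v=4c(\bar y-y)\in\partial D(y)$. Then
$$2c\|y-\bar y\|^2\le D(\bar y)-D^*<\tfrac c2\operatorname{dist}^2(\bar y,\mathcal Y^*).$$
Hence $\|y-\bar y\|<\frac12\operatorname{dist}(\bar y,\mathcal Y^*)<\operatorname{dist}(y,\mathcal Y^*)$, which bounds $v$. The last claim holds because the proximal map is nonexpansive and fixes $\mathcal Y^*$. □

**Lemma 2.2.**

(i) *If $\mathcal X=\mathbb R^n$, $\nabla\theta_1$ is $L$-Lipschitz and $A$ has full row rank, then (4) holds everywhere with $c=\lambda_{\min}(AA^\top)/L$.*

(ii) *Let $\mathcal B$ be $\mathbb R^m$ or a ball centered in $\mathcal Y^*$. If (6) holds at $(x(y),y)$ for all $y\in\mathcal B\cap\operatorname{dom}g$, then (4) holds on $\mathcal B$ with $c=1/(4\eta)$.*

*Proof.* In (i), $f^*$ is $(1/L)$-strongly convex, so $D$ is $c$-strongly convex. In (ii), a failure of (4) gives, by Lemma 2.1, a point $y\in\mathcal B$ and $(0,v)\in\mathcal T(x(y),y)$ with $\eta\|v\|<\operatorname{dist}(y,\mathcal Y^*)$. This contradicts (6). □

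## 3. The general primal-dual algorithm

We allow a semidefinite primal metric, so that one analysis also covers Section 6.

**Algorithm 1.** Choose $\tau\in\mathbb R$, $s>0$, $R\succeq0$ and $u^0=(x^0,y^0)$. For $k=0,1,\dots$ compute
$$\begin{cases}x^{k+1}=\arg\min_x\{f(x)-\langle y^k,Ax\rangle+\frac12\|x-x^k\|_R^2\},\\ \bar x^k=x^{k+1}+\tau(x^{k+1}-x^k),\\ y^{k+1}=\arg\min_y\{g(y)+\langle y,A\bar x^k\rangle+\frac s2\|y-y^k\|^2\}.\end{cases}\tag{7}$$

Put $r:=\|R\|$ and $T:=1+r/\mu$, and let $\alpha>0$ satisfy $A^\top A\preceq\alpha^2sR$. Scheme (2) is the case $R=rI$, $\alpha=\|A\|/\sqrt{rs}$.

**Assumption 1.** One of the following holds.

- (I) $\ \tau^2\alpha^2+(1-\tau)^2\|A\|^2/(\mu s)\le1$. In this case set $\Gamma=2$.
- (II) $\ \tau\ge0$ and $\alpha\le\alpha_\tau$. In this case set $\Gamma=100$.

The constant $\alpha_\tau\in(0,1/(1+\tau)]$ depends only on $\tau$ and is defined after Lemma 4.3.

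**Remark 1.** Condition (I) contains (3), as well as the classical case $\tau=1$, $rs\ge\|A\|^2$. For fixed $\tau\neq1$ it forces $s/c$ to be at least of order $\kappa$. Condition (II) removes this restriction.

In both cases
$$|\tau|\alpha\le1,\qquad \|A\|^2/s\le r+\mu.\tag{8}$$
Under (II) this follows from $\|A\|^2\le\alpha^2sr$. Under (I), use in addition the Cauchy–Schwarz inequality $1\le(r+\mu)\big(\tau^2/r+(1-\tau)^2/\mu\big)$.

For $k\ge1$ define the increments and their size by
$$a_k=x^k-x^{k-1},\quad b_k=y^k-y^{k-1},\quad d_k=(a_k,b_k),\quad e_k=\|d_k\|_W^2,$$
where $W=\operatorname{diag}(R,sI)$. Put $\pi_k=Ra_k+A^\top b_k$ and $\varrho_k=\tau Aa_k+sb_k$. The optimality conditions of (7) are
$$\xi^k:=A^\top y^k-\pi_k\in\partial f(x^k),\qquad \zeta^k:=-Ax^k-\varrho_k\in\partial g(y^k).\tag{9}$$
By (8),
$$\|\pi_k\|^2\le(r+\|A\|^2/s)e_k\le2\mu Te_k,\qquad\|\varrho_k\|^2\le2se_k.\tag{10}$$

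From now on a dot denotes a backward difference, as in $\dot a_k=a_k-a_{k-1}$. For $k\ge2$, the increments $p_k=\xi^k-\xi^{k-1}$ and $q_k=\zeta^k-\zeta^{k-1}$ are
$$p_k=A^\top b_{k-1}-R\dot a_k,\qquad q_k=-Aa_k-\tau A\dot a_k-s\dot b_k.\tag{11}$$
Strong convexity of $f$ and convexity of $g$ give
$$w_k:=\langle p_k,a_k\rangle\ge\mu\|a_k\|^2\ge\frac\mu r\|a_k\|_R^2,\qquad\langle q_k,b_k\rangle\ge0.\tag{12}$$

## 4. Global convergence analysis

No growth condition is used in this section.

### 4.1. Stability of the increments

We first show that one increment controls all later increments and the sum of all later $w_k$.

**Lemma 4.1.** *Under (I), for every $\nu\ge1$ we have $\sum_{k>\nu}w_k\le2e_\nu$ and $\sup_{k>\nu}e_k\le16e_\nu$.*

*Proof.* Let $M=\begin{pmatrix}R&\tau A^\top\\ \tau A&sI\end{pmatrix}$ and $K_k=\|d_k\|_M^2$. For every $d=(a,b)$,
$$\max\big\{(\|a\|_R-\sqrt s\|b\|)^2,\ (1-\tau^2\alpha^2)s\|b\|^2\big\}\le\|d\|_M^2\le2\|d\|_W^2.\tag{13}$$
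Together with (I) and (12), this gives $|(1-\tau)\langle b,Aa_k\rangle|\le\|d\|_M\sqrt{w_k}$. By (11),
$$\begin{aligned}w_k\le w_k+\langle q_k,b_k\rangle&=-\langle d_k,M\dot d_k\rangle-(1-\tau)\langle\dot b_k,Aa_k\rangle\\&\le\tfrac12\big(K_{k-1}-K_k-\|\dot d_k\|_M^2\big)+\|\dot d_k\|_M\sqrt{w_k}\\&\le\tfrac12(K_{k-1}-K_k)+\tfrac12w_k.\end{aligned}$$
Thus $w_k\le K_{k-1}-K_k$, and the first claim follows from $K_\nu\le2e_\nu$.

Next, (11) gives
$$\|a_k\|_R^2+w_k=\langle Md_{k-1},(a_k,0)\rangle+(1-\tau)\langle b_{k-1},Aa_k\rangle\le\sqrt{K_{k-1}}\big(\|a_k\|_R+\sqrt{w_k}\big).$$
Hence $\|a_k\|_R^2\le2K_{k-1}$. By (13), $\sqrt s\|b_k\|\le(1+\sqrt2)\sqrt{K_{k-1}}$. Therefore $e_k\le8K_{k-1}\le16e_\nu$ for $k>\nu$. □

Under (II) we need inequalities that involve many iterates at once. A *kernel* is a real summable sequence $h$ on $\mathbb Z$. We write
$$h''(j)=h(j+1)-2h(j)+h(j-1),\quad (h*a)_k=\sum_jh(j)a_{k-j},\quad \hat h(\omega)=\sum_jh(j)e^{-\mathrm ij\omega},$$
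and $\delta$ denotes the unit mass at $0$. If $h''(j)\ge0$ for all $j\ne0$, then summing twice gives
$$h(\pm i)=\sum_{j\ge1}h''(\pm j)\,(j-i)_+\qquad(i\ge0).\tag{14}$$
The next lemma is a form of the Zames–Falb inequality for increments.

**Lemma 4.2.** *Let $h$ be a kernel with $h''(j)\ge0$ for all $j\neq0$. Fix $N>\nu\ge1$, and let a tilde indicate that a sequence is replaced by zero outside $\nu<k\le N$. Then*
$$\sum_k\langle\tilde p_k,(h*\tilde a)_k\rangle\ge0,\qquad\sum_k\langle\tilde q_k,(h*\tilde b)_k\rangle\ge0.$$

*Proof.* Extend $(x^k,\xi^k)_{\nu\le k\le N}$ to $\mathbb Z$ by constants on both sides. Its increments are then $(\tilde a_k,\tilde p_k)$. Put
$$B(i,l)=f(x^i)-f(x^l)-\langle\xi^l,x^i-x^l\rangle\ge0.$$
For $j\ge1$, telescoping gives
$$B(k,k+j)=\sum_{k<i\le k+j}B(i-1,i)+\sum_{k<i<l\le k+j}\langle\tilde p_l,\tilde a_i\rangle.$$
Sum this over $k\in\mathbb Z$, and treat $B(k+j,k)$ in the same way. We obtain
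$$\begin{aligned}0&\le j\sum_iB(i-1,i)+\sum_{l>i}(j-(l-i))_+\langle\tilde p_l,\tilde a_i\rangle,\\0&\le j\sum_iB(i,i-1)+\sum_{l<i}(j-(i-l))_+\langle\tilde p_l,\tilde a_i\rangle.\end{aligned}$$
Multiply these by $h''(j)$ and $h''(-j)$, respectively, and sum over $j\ge1$. By (14) and the identity $B(i-1,i)+B(i,i-1)=\langle\tilde p_i,\tilde a_i\rangle$, the result is
$$0\le\sum_{l,i}h(l-i)\langle\tilde p_l,\tilde a_i\rangle.$$
The proof for $g$ is identical. □

Let $l_1,l_2$ be the kernels supported on $\{0,1,2\}$ with values
$$l_1=\Big(\frac{1+\tau}2,\frac12,-\frac\tau2\Big),\qquad l_2=\Big(\frac12,\frac12,0\Big).$$
They cancel the coupling terms in (11) exactly, but they do not satisfy the hypothesis of Lemma 4.2. We therefore keep their effect at low frequencies and restore convexity by adding a small, wide kernel.

**Lemma 4.3.** *For each $\tau\ge0$ there are $\vartheta\in(0,1]$ and even kernels $\varphi,\psi$, with $0\le\hat\varphi\le1$, $\hat\varphi=1$ on $[-\vartheta,\vartheta]$ and $\hat\psi\ge0$, such that the kernels*
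$$h_i:=\delta+(l_i-\delta)*\varphi+l_i*\psi\qquad(i=1,2)$$
*satisfy $h_i''(j)\ge0$ for $|j|\ge2$. Moreover, $\|h_i-\delta\|_1\le0.01$ and $\|\dot\varphi\|_1\le0.01$.*

*Proof.* Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\check\chi(t)=\frac1{2\pi}\int\chi(\omega)e^{\mathrm it\omega}d\omega$, a Schwartz function. Put $\varphi(j)=\vartheta\check\chi(\vartheta j)$, so that $\hat\varphi(\omega)=\chi(\omega/\vartheta)$ on $[-\pi,\pi]$. All constants below depend only on $\tau$.

Since $l_i-\delta$ has sum zero, $(l_i-\delta)*\varphi$ is a fixed linear combination of $\dot\varphi$ and its shift by one. The mean value theorem and the decay of $\check\chi'$ and $\check\chi'''$ give $\|\dot\varphi\|_1=O(\vartheta)$ and
$$\big|((l_i-\delta)*\varphi)''(j)\big|\le C\vartheta^4(1+\vartheta|j|)^{-4}=:\epsilon_j,$$
with $C$ independent of $j$ and of $\vartheta\in(0,1]$.

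With this $C$, put $\psi(j)=C\vartheta^2(1+\vartheta|j|)^{-2}$. Then $\|\psi\|_1=O(\vartheta)$ and $\psi''(0)\le0$. For $j\neq0$ we have $\psi''(j)=6C\vartheta^4(1+\vartheta t)^{-4}$ for some $t$ within distance $1$ of $|j|$. By (14), $\psi$ is a nonnegative combination of triangular kernels, so $\hat\psi\ge0$.

Let $|j|\ge2$ and $k\in\{0,1,2\}$. Unless $j=k=2$, we have $\psi''(j-k)=(6+O(\vartheta))\epsilon_j$, uniformly in $j$. In the exceptional case, $l_i(2)\psi''(0)\ge0$ and $l_i(0)+l_i(1)\ge1$, because $\tau\ge0$. Since $l_i$ has sum one, in all cases
$$(l_i*\psi)''(j)\ge(6-O(\vartheta))\epsilon_j .$$
Hence $h_i''(j)\ge(5-O(\vartheta))\epsilon_j$, and every sufficiently small $\vartheta$ has the required properties. □

Fix such a $\vartheta$ and define $\alpha_\tau:=\sin(\vartheta/2)/(1+\tau)$.

**Lemma 4.4.** *Under (II), for every $\nu\ge1$ we have $\sum_{k>\nu}w_k\le100e_\nu$ and $\sup_{k>\nu}e_k\le196e_\nu$.*

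*Proof.* Fix $N>\nu$, truncate as in Lemma 4.2, and put $\Omega=\max_{\nu<k\le N}\sqrt{e_k}$. Define $p^\circ,q^\circ$ on $\mathbb Z$ by (11), with $\tilde a,\tilde b$ in place of $a,b$. Then $(\tilde p-p^\circ,\tilde q-q^\circ)$ equals $(\pi_\nu,\varrho_\nu)$ at $k=\nu+1$, equals $-(\pi_N,\varrho_N)$ at $k=N+1$, and vanishes elsewhere. Set
$$S=-\sum_k\big(\langle p_k^\circ,(h_1*\tilde a)_k\rangle+\langle q_k^\circ,(h_2*\tilde b)_k\rangle\big).$$

*Upper bound.* Since $h_i''(\pm1)\ge0.98$, Lemma 4.2 applies to $h_1-\frac12\delta$ and to $h_2$. It gives
$$\begin{aligned}\frac12\sum_{k=\nu+1}^Nw_k+S\le{}&\langle\pi_\nu,(h_1*\tilde a)_{\nu+1}\rangle+\langle\varrho_\nu,(h_2*\tilde b)_{\nu+1}\rangle\\&-\langle\pi_N,(h_1*\tilde a)_{N+1}\rangle-\langle\varrho_N,(h_2*\tilde b)_{N+1}\rangle.\end{aligned}$$
As $\alpha\le1$, we have $|\langle\pi_k,v\rangle|\le\sqrt{2e_k}\|v\|_R$. By (10), $|\langle\varrho_k,v\rangle|\le\sqrt{2e_k}\sqrt s\|v\|$. In these seminorms, each convolution is at most $1.01\Omega$ at $\nu+1$. It is at most $0.01\Omega$ at $N+1$, because $\tilde d_{N+1}=0$. Thus
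$$\frac12\sum_{k=\nu+1}^Nw_k+S\le3\sqrt{e_\nu}\,\Omega+0.03\,\Omega^2.\tag{15}$$

*Lower bound.* Let $z=e^{-\mathrm i\omega}$, and let $\hat a,\hat b$ be the transforms of $\tilde a,\tilde b$. Put
$$X=\hat a^*R\hat a,\qquad Y=s\,\hat b^*\hat b,\qquad Z=\hat b^*A\hat a,$$
so that $|Z|\le\frac\alpha2(X+Y)$. The transforms of $p^\circ$ and $q^\circ$ are
$$zA^\top\hat b-(1-z)R\hat a\qquad\text{and}\qquad-(1+\tau-\tau z)A\hat a-(1-z)s\hat b.$$
By Parseval's identity, $S=\frac1{2\pi}\int_{-\pi}^\pi Q(\hat h_1,\hat h_2)\,d\omega$, where
$$Q(\lambda_1,\lambda_2)=\operatorname{Re}\Big[(1-\bar z)(\lambda_1X+\lambda_2Y)+\big(\bar\lambda_2(1+\tau-\tau z)-\lambda_1\bar z\big)Z\Big].$$

We have $\hat l_2=(1+z)/2$ and $\hat l_1=(1+\tau-\tau z)\hat l_2$. For this pair the coefficient of $Z$ vanishes, and
$$Q(\hat l_1,\hat l_2)=\tau X\sin^2\omega\ge0.$$
For $\vartheta\le|\omega|\le\pi$ we have $|1-z|\ge2(1+\tau)\alpha$, and hence
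$$Q(1,1)\ge\tfrac12|1-z|\big(|1-z|-(1+\tau)\alpha\big)(X+Y)\ge\tfrac14|1-z|^2(X+Y).$$
The form $Q$ is real-linear, and $\hat h_i=(1-\hat\varphi)+(\hat\varphi+\hat\psi)\hat l_i$. So for all $\omega$,
$$Q(\hat h_1,\hat h_2)\ge\tfrac14(1-\hat\varphi)^2|1-z|^2(X+Y).$$
Apply Parseval's identity again and keep only the term $k=N+1$:
$$S\ge\frac14\sum_k\big\|\tilde d_k-\tilde d_{k-1}-(\dot\varphi*\tilde d)_k\big\|_W^2\ge\frac14\big(\sqrt{e_N}-0.01\Omega\big)_+^2.$$

*Conclusion.* If $\sqrt{e_N}=\Omega$, then (15) gives $0.215\,\Omega^2\le3\sqrt{e_\nu}\,\Omega$, so $\Omega\le14\sqrt{e_\nu}$. For general $N$, apply this to an index at which the maximum is attained. Finally, (15) and $S\ge0$ give $\sum_{k=\nu+1}^Nw_k\le2(42+5.88)e_\nu\le100e_\nu$. □

We have proved that Assumption 1 implies
$$\sum_{k>\nu}w_k\le\Gamma e_\nu,\qquad\sup_{k\ge\nu}e_k\le196e_\nu\qquad(\nu\ge1).\tag{16}$$

### 4.2. The key inequality

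For $k\ge1$ define
$$\Delta_k=D(y^k)-D^*,\qquad G_k=\Phi^*-\Phi(x^k,y^k),\qquad P_k=G_k+2\Gamma Te_k.$$
The quantity $G_k$ can have either sign, but $P_k$ controls the error and all future increments.

**Lemma 4.5.** *Under Assumption 1, for all $k,\nu\ge1$,*
$$0\le\Delta_k\le G_k+Te_k,\tag{17}$$
$$P_k\ge\Delta_k+\Gamma Te_k\ge\tfrac\mu4\|x^k-x^*\|^2,\tag{18}$$
$$\sum_{k>\nu}e_k\le2P_\nu.\tag{19}$$

*Proof.* By (9), $-\pi_k$ is a subgradient at $x^k$ of the $\mu$-strongly convex function $f-\langle A^\top y^k,\cdot\rangle$. With (10), this gives
$$\tfrac\mu2\|x^k-x(y^k)\|^2\le\Phi(x^k,y^k)-\Phi(x(y^k),y^k)\le\frac{\|\pi_k\|^2}{2\mu}\le Te_k.$$
The second expression equals $\Delta_k-G_k$, which proves (17). Then (18) follows with the help of (5).

For $k\ge2$ put $\beta_k=f(x^{k-1})-f(x^k)+\langle\xi^k,a_k\rangle$. The subgradient inequalities at $x^k$ and $x^{k-1}$ show that $0\le\beta_k\le w_k$. By (9),
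$$\begin{aligned}\Phi(x^k,y^{k-1})-\Phi(x^{k-1},y^{k-1})&=-\|a_k\|_R^2-\beta_k,\\ \Phi(x^k,y^k)-\Phi(x^k,y^{k-1})&\ge\langle b_k,\varrho_k\rangle\ge s\|b_k\|^2-\tfrac12e_k.\end{aligned}$$
Adding these and using (12), we obtain
$$G_{k-1}-G_k\ge\tfrac12e_k-2\|a_k\|_R^2-w_k\ge\tfrac12e_k-2Tw_k.$$
By (16) and (17), summation gives $\frac12\sum_{k=\nu+1}^Ne_k\le P_\nu+Te_N$. The right side is bounded, by (16). So the series converges, $e_N\to0$, and (19) follows. □

**Lemma 4.6.** *Under Assumption 1, for every $\nu\ge1$,*
$$\sum_{k\ge\nu}P_k\le s\operatorname{dist}^2(y^\nu,\mathcal Y^*)+\big(4\Gamma T+(2+|\tau|)^2\big)P_\nu.\tag{20}$$

*Proof.* Fix $y^*\in\mathcal Y^*$ and put
$$F_k=\Phi(x^k,y^*)-\Phi^*\ge0,\qquad V_k=\tfrac s2\|y^k-y^*\|^2+\tau F_k.$$
The subgradient inequality for $g$, together with (9) and (10), gives
$$G_k+F_k\le-\langle y^k-y^*,\varrho_k\rangle\le\sqrt{2se_k}\,\|y^k-y^*\|.\tag{21}$$
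For $k\ge2$, the relation $A^\top y^{k-1}=\xi^k+Ra_k$ yields
$$\langle y^k-y^*,Aa_k\rangle=F_k-F_{k-1}+\beta_k+\|a_k\|_R^2+\langle b_k,Aa_k\rangle.$$
Consequently,
$$\langle y^k-y^*,\varrho_k\rangle=V_k-V_{k-1}+\tfrac s2\|b_k\|^2+\tau\langle b_k,Aa_k\rangle+\tau\|a_k\|_R^2+\tau\beta_k.$$
By (8), $\frac s2\|b_k\|^2+\tau\langle b_k,Aa_k\rangle\ge-\frac12\|a_k\|_R^2$. So (21) implies
$$G_k\le V_{k-1}-V_k+\big(\tfrac12+|\tau|\big)(e_k+w_k).\tag{22}$$

By (17) and (21), $F_k\le Te_k+\sqrt{2se_k}\|y^k-y^*\|$. Young's inequality then gives
$$\big|V_k-\tfrac s2\|y^k-y^*\|^2\big|\le\tfrac s4\|y^k-y^*\|^2+(|\tau|T+2\tau^2)e_k.\tag{23}$$
In particular, $\liminf_kV_k\ge0$. Since $\Gamma\ge2$, (18) also gives
$$V_\nu\le s\|y^\nu-y^*\|^2+(|\tau|/2+\tau^2)P_\nu.$$

Add $2\Gamma Te_k$ to (22) and sum over $k>\nu$. Using (19) and $\sum_{k>\nu}w_k\le\Gamma e_\nu\le P_\nu$, we get
$$\sum_{k>\nu}P_k\le s\|y^\nu-y^*\|^2+\Big(\tfrac{|\tau|}2+\tau^2+3\big(\tfrac12+|\tau|\big)+4\Gamma T\Big)P_\nu.$$
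Adding $P_\nu$ and taking $y^*$ nearest to $y^\nu$ proves (20). □

**Theorem 4.7.** *Under Assumption 1, the iterates of Algorithm 1 converge to a solution of (1).*

*Proof.* By (20), $P_k\to0$. So (18) gives $x^k\to x^*$ and $\Delta_k\to0$. By (22), (17), (19) and (16), the increases of $V_k$ are summable. Thus $V_k$ converges, and $y^k$ is bounded by (23). It follows that $F_k\to0$, so $\|y^k-y^*\|$ converges for every $y^*\in\mathcal Y^*$. A cluster point of $y^k$ lies in $\mathcal Y^*$ by lower semicontinuity of $D$. Taking it as $y^*$ completes the proof. □

## 5. Convergence rate

### 5.1. Linear convergence under quadratic growth

We measure the error by
$$\mathcal E_k:=\mu\|x^k-x^*\|^2+c\operatorname{dist}^2(y^k,\mathcal Y^*).$$

**Theorem 5.1.** *Suppose Assumption 1 holds, and (4) holds at $y^k$ for all $k\ge\nu$, where $\nu\ge1$. Let*
$$\Lambda:=4\Gamma\Big(1+\frac r\mu\Big)+\frac{2s}c+(2+|\tau|)^2.\tag{24}$$
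*Then, for all $k\ge\nu$,*
$$\max\Big\{\frac{\mathcal E_k}6,\ D(y^k)-D^*,\ e_k\Big\}\le2\Lambda^2\Big(1-\frac1\Lambda\Big)^{k-\nu}e_\nu.\tag{25}$$

*Proof.* Let $k\ge\nu$. By (4) and (18), $\operatorname{dist}^2(y^k,\mathcal Y^*)\le2P_k/c$, and the left side of (25) is at most $P_k$.

Let $\Sigma_k=\sum_{j\ge k}P_j$. Lemma 4.6 gives $\Sigma_k\le\Lambda P_k$, so
$$\Sigma_{k+1}=\Sigma_k-P_k\le(1-1/\Lambda)\Sigma_k.$$
Therefore $P_k\le\Lambda(1-1/\Lambda)^{k-\nu}P_\nu$. Finally, (21) gives
$$G_\nu\le\sqrt{4se_\nu P_\nu/c}\le\tfrac12P_\nu+\tfrac{2s}ce_\nu,$$
and hence $P_\nu\le2\Lambda e_\nu$. □

**Remark 2.** If (4) holds everywhere, one can take $\nu=1$. If it holds on a neighbourhood of $\mathcal Y^*$, then (25) holds for some $\nu$, by Theorem 4.7. Since (25) bounds the increments, $y^k$ approaches its limit at the same linear rate, even when $\mathcal Y^*$ is not a singleton.

We now choose the parameters of scheme (2). Put $\bar\alpha=1$ for $\tau=1$, and $\bar\alpha=\alpha_\tau$ for other $\tau\ge0$. Take
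$$\begin{aligned}&r=\frac{\mu\sqrt\kappa}{2\bar\alpha},\quad s=\frac{2c\sqrt\kappa}{\bar\alpha}&&\text{if }\tau\ge0,\\&r=\mu,\quad s=\big(\tau^2+(1-\tau)^2\big)\frac{\|A\|^2}\mu&&\text{if }\tau<0.\end{aligned}\tag{26}$$

**Theorem 5.2.** *Suppose (4) holds everywhere, and run (2) with the parameters (26). From every starting point,*
$$\mathcal E_k\le360\,\Lambda^3(1-1/\Lambda)^{k-1}\mathcal E_0\qquad(k\ge1),$$
*where, with implied constants depending only on $\tau$,*
$$\Lambda=17+8\sqrt\kappa\ \ (\tau=1),\qquad\Lambda=O(1+\sqrt\kappa)\ \ (\tau\ge0),\qquad\Lambda=O(1+\kappa)\ \ (\tau<0).$$
*In particular, for $0<\varepsilon<1$, we have $\mathcal E_k\le\varepsilon\mathcal E_0$ after $O(\Lambda\log(\Lambda/\varepsilon))$ iterations.*

*Proof.* Condition (I) holds with equality if $\tau=1$ or $\tau<0$, and (II) holds otherwise. Substituting (26) into (24) gives the stated values of $\Lambda$.

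It remains to bound $e_1$. Let $u^*=(x^*,y^*)$ with $y^*$ nearest to $y^0$, and let $t=\|u^0-u^*\|_W$. Then $t^2\le\Lambda\mathcal E_0$. In all cases $\alpha\le1$ and $|\tau|\alpha\le1$. Nonexpansiveness of the proximal maps gives
$$\begin{aligned}\sqrt r\|x^1-x^*\|&\le\sqrt r\|x^0-x^*\|+\sqrt s\|y^0-y^*\|\le\sqrt2\,t,\\ \sqrt s\|y^1-y^*\|&\le\sqrt s\|y^0-y^*\|+\sqrt r\|x^0-x^*\|+2\sqrt r\|x^1-x^*\|\le3\sqrt2\,t.\end{aligned}$$
So $e_1\le(1+\sqrt{20})^2t^2\le30t^2$, and (25) with $\nu=1$ completes the proof. □

### 5.2. Linear convergence under the two scenarios

Lemma 2.2, Theorem 5.2 and Remark 2 give the following improvements of [21, Theorems 5.2 and 5.4].

**Corollary 5.3.** *Fix $\tau\ge0$ and use (26) with the constant $c$ of Lemma 2.2.*

(i) *If $\mathcal X=\mathbb R^n$, $\nabla\theta_1$ is $L$-Lipschitz and $A$ has full row rank, then Theorem 5.2 holds with*
$$\Lambda=O\Big(\sqrt{\frac L\mu\cdot\frac{\|A\|^2}{\lambda_{\min}(AA^\top)}}\Big).$$

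(ii) *If (6) holds at $(x(y),y)$ for all $y\in\operatorname{dom}g$, then Theorem 5.2 holds with*
$$\Lambda=O\big(1+\|A\|\sqrt{\eta/\mu}\big).$$
*If (6) holds only on a neighbourhood of $\mathcal U^*$, then (25) holds with this $\Lambda$ for some $\nu$.*

When $\mathcal Y$ is bounded, the points $(x(y),y)$ form a bounded set. The error bound assumption of [21] then gives the global statement in (ii).

### 5.3. An unknown growth constant

The constant $c$ is often unknown, but the bound on $e_k$ in (25) can be checked during the run.

**Algorithm 2.** In stage $j=0,1,\dots$, run (2) from the current point with
$$\tau=1,\qquad r=2^j\mu,\qquad s=\|A\|^2/r.$$
Count the iterations of each stage from $1$, and put $\Lambda_j=17+10\cdot2^j$. End the stage at the first $k$ with $e_k>2\Lambda_j^2(1-1/\Lambda_j)^{k-1}e_1$.

**Theorem 5.4.** *If (4) holds everywhere and $0<\varepsilon<1$, then Algorithm 2 reduces the error to $\varepsilon\mathcal E_0$ in $O\big((1+\sqrt\kappa)\log((2+\kappa)/\varepsilon)\big)$ iterations in total.*

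*Proof.* In stage $j$, (24) equals $17+8\cdot2^j+2\kappa2^{-j}$. Let $J\ge0$ be the least integer with $4^J\ge\kappa$. By Theorem 5.1, stage $J$, if reached, never ends. Also $\Lambda_J=O(1+\sqrt\kappa)$.

Put $t_j=2+\Lambda_j\ln(2\Lambda_j^2)$. In stage $j$, Lemma 4.1 gives $e_k\le16e_1$, and $e_k\le16e_{k-1}$ for $k\ge2$. The stage did not end at $k-1$. Using the first bound for $k\le t_j$ and the second for $k>t_j$, we obtain
$$e_k\le16\exp\big(-(k-t_j)/\Lambda_J\big)e_1$$
at every iteration of the stage.

Suppose a stage with parameters $r,s$ ends at $k$, and let $(a,b)$ be the next increment. By (9) and monotonicity of $\partial f$ and $\partial g$,
$$2r\|a\|\le\|\pi_k\|,\qquad\tfrac s2\|b\|\le\|\varrho_k\|+2\|A\|\|a\|.$$
By (10), the new value of $e_1$ is $2r\|a\|^2+\frac s2\|b\|^2\le17e_k$.

After $N$ iterations in total, the current $e_k$ is therefore at most the very first one multiplied by
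$$272^{J+1}\exp\Big(-\Big(N-\sum_{j\le J}t_j\Big)\Big/\Lambda_J\Big)\le\Lambda_J^{O(1)}\exp(-N/\Lambda_J).$$
The very first one is at most $30\max\{1,\kappa\}\mathcal E_0$, as in the proof of Theorem 5.2. The current error is $O(1+\kappa)\,e_k$, by (25) with $\nu=k$. The claim follows. □

## 6. Linearized primal-dual algorithm and ADMM

In this section (4) is assumed everywhere, or on a neighbourhood of $\mathcal Y^*$. Accordingly, (25) is asserted for $\nu=1$, or for some $\nu$.

### 6.1. The linearized algorithm

As in [21, Section 6], let $\theta_1$ be quadratic, with Hessian $H$ satisfying $\mu I\preceq H\preceq LI$. Replace the first line of (2) by
$$x^{k+1}=P_{\mathcal X}\big[x^k-\bar r^{-1}(\nabla\theta_1(x^k)-A^\top y^k)\big],$$
where $P_{\mathcal X}$ is the projection onto $\mathcal X$.

**Theorem 6.1.** *Fix $\tau\ge0$, take $r,s$ from (26), and let $\bar r=r+L$. Then the linearized algorithm satisfies (25) with $\Lambda=O(L/\mu+\sqrt\kappa)$.*

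*Proof.* It is Algorithm 1 with $R=\bar rI-H$, and $rI\preceq R\preceq(r+L)I$. So Assumption 1 holds with $\alpha=\bar\alpha$, and (24) increases by at most $4\Gamma L/\mu$. □

### 6.2. ADMM and Douglas–Rachford splitting

The primal problem of (1) is $\min\{f(x)+g^*(v):Ax+v=0\}$. ADMM with a fixed penalty $\gamma>0$ reads
$$\begin{aligned}v^{k+1}&=\arg\min_v\{g^*(v)-\langle\lambda^k,v\rangle+\tfrac\gamma2\|Ax^k+v\|^2\},\\x^{k+1}&=\arg\min_x\{f(x)-\langle\lambda^k,Ax\rangle+\tfrac\gamma2\|Ax+v^{k+1}\|^2\},\\\lambda^{k+1}&=\lambda^k-\gamma(Ax^{k+1}+v^{k+1}).\end{aligned}$$
Put $y^k=\lambda^k-\gamma(Ax^k+v^{k+1})$.

**Theorem 6.2.** *For every $\gamma>0$, the sequence $(x^k,y^k)$ satisfies (25) with*
$$\Lambda=17+\frac{8\gamma\|A\|^2}\mu+\frac2{\gamma c}.$$
*For $\gamma=\sqrt{\mu/c}/(2\|A\|)$, this equals $17+8\sqrt\kappa$.*

*Proof.* We use the standard correspondence between the two methods (cf. [5]). The $v$-step says that $y^k=\operatorname{prox}_{\gamma g}(\lambda^k-\gamma Ax^k)$. Moreover,
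$$\lambda^{k+1}=y^k-\gamma A(x^{k+1}-x^k),\qquad A^\top\lambda^{k+1}\in\partial f(x^{k+1}).$$
So $(x^k,y^k)$ follows (7) with $\tau=1$, $s=1/\gamma$ and $R=\gamma A^\top A$. Condition (I) holds with $\alpha=1$, and Theorem 5.1 applies. □

As a special case, let $\phi$ be convex with an $L$-Lipschitz gradient, and take $A=I$, $f=\phi^*$ and $\mu=1/L$. Then $D=\phi+g$, and $z^k=y^k+\gamma x^k$ follows the Douglas–Rachford iteration
$$y^{k+1}=\operatorname{prox}_{\gamma g}\big(2\operatorname{prox}_{\gamma\phi}(z^k)-z^k\big),\qquad z^{k+1}=z^k+y^{k+1}-\operatorname{prox}_{\gamma\phi}(z^k).$$
With $\gamma=1/(2\sqrt{cL})$, its time constant is $17+8\sqrt{L/c}$ whenever the sum $\phi+g$ attains its minimum and satisfies (4). Neither summand has to be strongly convex.

## 7. Lower bounds

We first show that the term $s/c$ in (24) is needed for each individual problem, when $c$ is its best global growth constant.

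**Theorem 7.1.** *Suppose Assumption 1 holds and (4) fails at some point for a given $c>0$. Then there is a starting point $(x(y^0),y^0)$ such that*
$$\operatorname{dist}(y^k,\mathcal Y^*)>\tfrac12\operatorname{dist}(y^0,\mathcal Y^*)>0\qquad\text{for all }k\le\frac s{112c}.$$

*Proof.* Take $y^0$ and $v$ from Lemma 2.1, and let $x^0=x(y^0)$. Then $a_1=0$. We have $v-Ax^0\in\partial g(y^0)$ and $-Ax^0-sb_1\in\partial g(y^1)$, so monotonicity gives $s\|b_1\|\le\|v\|$. By (16),
$$\|b_k\|\le14\|b_1\|<\frac{56c}s\operatorname{dist}(y^0,\mathcal Y^*).$$
Summing the increments proves the claim. □

In particular, under Assumption 1, an estimate $\operatorname{dist}(u^k,\mathcal U^*)\le C\rho^k\operatorname{dist}(u^0,\mathcal U^*)$ with $\rho<1$ can hold for all $u^0$ only if (4) holds everywhere for some $c>0$.

The term $r/\mu$ is needed in the worst case. If $f=\frac\mu2\|\cdot\|^2$, each step of (2) multiplies the component of $x^k$ in $\ker A$ by $r/(r+\mu)$.

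The next result shows that parameters outside Assumption 1 cannot improve the orders in Theorem 5.2.

**Theorem 7.2.** *Let $\mathcal X=\mathcal Y=\mathbb R^2$, $\theta_1=\frac\mu2\|\cdot\|^2$, $\theta_2=0$ and $A=\operatorname{diag}(\sigma_1,\sigma_2)$ with $\sigma_1>\sigma_2>0$. Then (4) holds with $c=\sigma_2^2/\mu$, so $\kappa=\sigma_1^2/\sigma_2^2$. For all $r,s>0$ and $\tau\in\mathbb R$, the spectral radius $\rho$ of the linear iteration (2) satisfies*
$$\rho\ge1-\frac2{\sqrt\kappa},\qquad\text{and}\qquad\rho\ge1-\frac2{|\tau|(\kappa-1)}\quad\text{if }\tau<0.$$

*Proof.* The value of $c$ follows from $D(y)=\|A^\top y\|^2/(2\mu)$. We may assume $\rho<1$. Put $t_i=\sigma_i^2/s$. The eigenvalues $z_1,z_2$ of the $i$-th block are the roots of
$$((\mu+r)z-r)(z-1)+t_i((1+\tau)z-\tau).$$
Hence
$$(1-z_1)(1-z_2)=\frac{t_i}{\mu+r},\qquad1-z_1z_2=\frac{\mu+\tau t_i}{\mu+r}.$$
The first block gives $t_1\le4(\mu+r)$. The second then gives $(1-\rho)^2\le t_2/(\mu+r)\le4/\kappa$.

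If $\tau<0$, the first block also gives $\mu>|\tau|t_1$. For the roots of the second block it follows that
$$|\tau|(\kappa-1)<\frac\mu{t_2}+\tau=\frac1{1-z_1}+\frac1{1-z_2}-1\le\frac2{1-\rho}.\qquad\square$$

In high dimension, the order $\sqrt\kappa$ is also optimal among methods that combine proximal steps and products with $A,A^\top$ linearly. For $f=\frac\mu2\|\cdot\|^2$ and linear $g$, such methods started at the origin are Krylov methods for the quadratic $D$, so the classical lower bound applies [18, Section 2.1.4]; see also [19].

**Remark 3.** Theorem 5.2 fails for general monotone operators, even when $\tau=1$. Take $f=\frac\mu2\|\cdot\|^2$ on $\mathbb R^2$, and let $A\in\mathbb R^{3\times2}$ have the single nonzero entry $A_{11}$. Replace $\partial g$ by the monotone map $y\mapsto c(y_1,-y_3,y_2)$. The resulting dual operator has an inverse of norm $1/c$. Each step multiplies $x_2$ by $(1+\mu/r)^{-1}$ and $\|(y_2,y_3)\|$ by $(1+c^2/s^2)^{-1/2}$. For $rs\ge\|A\|^2$, the time constant is therefore at least of order
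$$\max\{r/\mu,\ s^2/c^2\}\ge\kappa^{2/3}.$$
So it is essential that $\partial g$ is a subdifferential, a fact that enters through the function values in Lemmas 4.5 and 4.6.

## 8. Conclusion

With one strongly convex function and quadratic growth of the dual objective, the general first order primal-dual algorithm has a time constant of order $1+r/\mu+s/c$ under Assumption 1. The best worst-case order over constant proximal parameters is $\sqrt\kappa$ for each fixed $\tau\ge0$, and $\kappa$ for each fixed $\tau<0$. This covers both scenarios of Wang and Han. The analysis extends to ADMM, to Douglas–Rachford splitting and, with an additional term $L/\mu$, to the linearized algorithm for quadratic $\theta_1$.

We have not computed or optimized the constant $\alpha_\tau$ needed for $\tau\ne1$. We also do not know whether $\kappa$ can be removed from the logarithm in the iteration count.
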